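# On the number of contraction mappings needed in functional equations with multiple recursive terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimitriou and Adan obtain the stationary transform of a Markov-modulated reflected autoregressive queue with $N$ background states from a functional equation with $N$ commuting contractions. We determine how many contractions are needed, among equations of any dimension with rational coefficients and commuting affine contractions. We assume an irreducible background chain and i.i.d. Erlang (possibly exponential) service times, with either multiplicatively independent autoregressive parameters or an even number of phases. The answer is the rank $d$ of the group generated by the products of the parameters along cycles of the chain. Moreover, the transform satisfies no algebraic differential equation whose coefficients are built from solutions with fewer than $d$ contractions. We also construct a reflected VAR(1) process with a non-diagonal $2\times2$ matrix for which the transform of the total workload satisfies no such equation, however many commuting affine contractions are allowed. The main tool is a criterion for differential transcendence that compares the principal parts at neighbouring poles.

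## 1 Introduction

This paper concerns systems of the form
$$z_j(s)=\sum_{i=1}^N h_{i,j}(s)\,z_i(\alpha_i(s))+v_j(s),\qquad j=1,\dots,N,\tag{1}$$
where the $\alpha_i$ are commuting contractions. Dimitriou and Adan [7] solve (1) by iteration, which produces a series with one summation index for each mapping. They apply it to Markov-modulated queues and reflected autoregressive processes. They leave open the case of noncommuting mappings, and that of the joint transform of a reflected VAR(1) process with a non-diagonal matrix. We ask whether fewer mappings would suffice for their queue, and whether additional mappings would cover the open cases.

These questions require a restriction on the coefficients, since otherwise the solution could be hidden in $v_j$. We therefore consider all equations
$$\tilde Z(s)=\sum_{i=1}^k H_i(s)\,\tilde Z(\alpha_i(s))+\tilde V(s),\tag{2}$$
of any finite dimension, in which $H_i$ and $\tilde V$ have rational entries and $\alpha_i(s)=q_is+b_i$ with $0<|q_i|<1$.

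Let $\mathcal F_0=\mathbb C(s)$. For $k\ge1$, let $\mathcal F_k$ be the field generated over $\mathbb C(s)$ by the components of all meromorphic solutions of all equations (2) with $k$ *commuting* mappings, together with their derivatives. Different generators may use different mappings. For example, $\mathcal F_1$ contains the meromorphic basic hypergeometric functions for all bases $0<|q|<1$ at once.

A function $f$ is *differentially transcendental* over a field if $f,f',f'',\dots$ are algebraically independent over it. Differential algebraicity is transitive [12]. Hence a function that is differentially transcendental over $\mathcal F_k$ cannot be reached from $\mathcal F_k$, even locally, by finitely many arithmetic operations, integrations, exponentiations, and solutions of algebraic equations or algebraic differential equations.

### 1.1 Related work

Boxma, Mandjes and Reed [6] solved the reflected AR(1) process, which involves one mapping. Adan, Boxma and Resing [3] treated scalar equations with several commuting mappings, and [7] treats the vector-valued case. These papers construct solutions and give no lower bounds on their form.

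The closest lower bounds concern a single dilation. Adamczewski, Dreyfus and Hardouin [1, Theorem 1.2] proved the following. If a Puiseux series satisfies a linear $q$-difference equation over $\bigcup_j\mathbb C(s^{1/j})$, with $q$ not a root of unity, then it either belongs to that field or is differentially transcendental over it. With Wibmer [2], they proved that two transcendental Puiseux series solutions, for multiplicatively independent real bases, are algebraically independent. Both proofs use difference Galois theory. The growth bound in Lemma 1 extends a bound of Bergweiler, Ishizaki and Yanagihara [5] for one dilation.

Coefficient fields defined by growth were used by Bank and Kaufman [4] for the gamma function. See [14] for a recent result on the zeta function. Our proof combines Nevanlinna theory [8] with the classical length–area method [9].

### 1.2 Our contribution

Consider the Markov dependent queue of [7, Section 3.1], with an irreducible background chain and autoregressive parameters $a_1,\dots,a_N\in(0,1)$. Let $d$ be the rank of the multiplicative group generated by the products of the $a_i$ along cycles of the chain. For rational service time transforms, $d$ mappings suffice (Proposition 3).

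Our main result, Theorem 4, gives the matching lower bound. Suppose that the service times are i.i.d. Erlang, and that either the $a_i$ are multiplicatively independent or the number of phases is even. Then the transform is differentially transcendental over $\mathcal F_{d-1}$. In particular, all $N$ mappings of [7] are needed when service is exponential, all transitions are possible, and the $a_i$ are the reciprocals of distinct primes. Thus every level $\mathcal F_k$ contains a function that is differentially transcendental over the preceding level. The result of [1] gives this for $k=1$.

Theorem 7 concerns the open cases of [7]. It gives a reflected VAR(1) process whose total workload transform solves a scalar equation (2) with two noncommuting mappings and is differentially transcendental over $\bigcup_k\mathcal F_k$.

Counting poles would only exclude algebraic relations. For instance, $\tan s$ has far more poles than any element of $\mathcal F_k$, yet it solves $y'=1+y^2$. To exclude differential relations we prove a general criterion, Theorem 2, which makes no use of a functional equation.

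### 1.3 Organization of the paper

Section 2 contains the general theory. Section 3 treats the Markov dependent queue, and Section 4 the VAR(1) process. Section 5 discusses the scope of the results. A lemma on walks is proved in Appendix A.

## 2 The number of mappings: general theory

For $f$ meromorphic in $\mathbb C$, let $m(r,f)$ be the mean of $\log^+|f|$ on $|s|=r$. Let $\mathsf n(r,f)$ be the number of poles in $|s|\le r$, with multiplicity. The Nevanlinna characteristic is
$$T(r,f)=m(r,f)+\int_1^r\mathsf n(u,f)\,\frac{du}u+\text{const}.$$
We use its standard properties [8], including $m(r,f'/f)=O(\log r)$ for $f$ of finite order. We write $\mathcal S(f)$ for the field of meromorphic $g$ with $T(r,g)=o(T(r,f))$. The letter $C$ denotes constants that may change from line to line.

**Lemma 1.** *Let $z$ be a component of a meromorphic solution of (2). Then $m(r,z)=O(\log^2r)$, whether or not the mappings commute. Every $g\in\mathcal F_k$ satisfies $T(r,g)=O(\log^{k+1}r)$.*

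**Proof.** Choose $q<1$ and $r_0\ge2$ such that, for $|s|\ge r_0$, we have $|\alpha_i(s)|\le q|s|$ and the coefficients of (2) are holomorphic and bounded by $|s|^C$. For $r_0\le|s|\le r$, iterate (2), stopping each term when its argument enters the disc $|u|<r_0$. This takes $O(\log r)$ steps. It produces at most $r^C$ terms, with coefficients bounded by $\exp(C\log^2r)$.

Let $E_r$ consist of the preimages of the poles of $\tilde Z$ in $|u|\le r_0$ under all compositions of that many mappings. Then $|E_r|\le r^C$, and each composition has slope of modulus at least $r^{-C}$. Hence
$$\log^+|z(s)|\le C\log^2r+C\log\Big(1+\sum_{p\in E_r}|s-p|^{-1/2}\Big).$$
Averaging over $|s|=r$ and using the concavity of the logarithm gives the first claim.

The same expansion shows that the poles of $z$ in $|s|\le r$ lie in $E_r$ and have bounded multiplicity. If the mappings commute, then $|E_r|=O(\log^kr)$, so $T(r,z)=O(\log^{k+1}r)$. Field operations and differentiation preserve this bound. ∎

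### 2.1 A criterion for differential transcendence

Let $f$ be meromorphic with all its poles in $(-\infty,-1]$, and put $F(t)=f(-e^t)$. Suppose we are given numbers $L_n\to\infty$, $\sigma_n\ge1$, $\eta_n\to0$, and nonempty finite sets $X_n\subset[0,L_n]$. A sequence of subsets $X_n'\subset X_n$ is *negligible* if $|X'_n|=o(|X_n|)$. We usually omit the index $n$ from numerical parameters. Consider the following assumptions.

**(A1)** The discs $D_\xi=\{|t-\xi|<\eta\}$, $\xi\in X_n$, are disjoint and cover the poles of $F$ in $[0,L)$. Each contains at least one and at most $M$ poles, with multiplicity, where $M$ is fixed. These poles are at distance $o(\eta)$ from $\xi$, uniformly in $\xi$.

**(A2)** $T(e^{L+\sigma+1},f)=O(\sigma|X_n|)$. Moreover, $X_n'$ is negligible if and only if $\sum_{\xi\in X_n'}(L-\xi)=o(\sigma|X_n|)$.

Let $u_\xi$ be the sum of the principal parts of $F$ in $D_\xi$, and put $\rho_\xi=\max_{\partial D_\xi}|u_\xi|$.

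**(A3)** There are numbers $\kappa\ge1$, $\Delta>0$, $\Lambda>0$ and $\Theta$, depending on $n$, with
$$\kappa\eta\to0,\qquad \kappa^2(\Lambda+\Delta)=o(\Delta^2).$$
Outside a negligible set there is a map $\xi\mapsto\xi'\in X_n$ such that
$$\log\rho_\xi\in[\Theta,\Theta+\Lambda],\qquad|\xi'-\xi|\le\kappa\eta,\qquad\log\rho_{\xi'}\ge\log\rho_\xi+\Delta .$$
Preimages of negligible sets under this map are negligible.

**Theorem 2.** *Let $f$ be a transcendental meromorphic function of finite order, with all its poles in $(-\infty,-1]$ and $m(r,f)=o(T(r,f))$. If (A1)–(A3) hold, then $f$ is differentially transcendental over $\mathcal S(f)$.*

**Proof.** Fix an integer $\nu$ and a finite-dimensional complex vector space $U\subset\mathcal S(f)$. Let $\mathcal V_\delta$ be the space of polynomials in $y_0,\dots,y_\nu$ of degree at most $\delta$ with coefficients in $U$. Write $Q_i=\partial Q/\partial y_i$. For a function $g(t)$, let $Q[g]$ be the result of substituting $s=-e^t$ and $y_i=g^{(i)}(t)$. Since $d/dt=s\,d/ds$, the expression $Q[F]$ is also a meromorphic function of $s$, which we denote by $Q_f$. It suffices to show that $Q[F]\not\equiv0$ whenever $Q\ne0$.

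The idea is to show that a typical principal part hardly affects $Q[F]$. Near $\xi$, the function $Q[F]$ cannot be much smaller than the first-order effect of $u_\xi$. The same holds at $\xi'$, where $\rho_{\xi'}$ is much larger, and this better bound can be carried back to $\xi$.

Choose $\xi$ uniformly in $X_n$ and, independently, $\theta$ uniformly in $(1/2,1)$. Let $\Sigma$ be the circle $|t-\xi|=\theta\eta$. Put $g=F-u_\xi$, which is holomorphic in $D_\xi$. We write "w.h.p." for "with probability tending to one". We prove by induction on $\delta$ that, for nonzero $Q\in\mathcal V_\delta$:

- **(a)** $Q[F]\not\equiv0$;
- **(b)** for each $i$, $\ \max_\Sigma\rho_\xi\eta^{-i}\,|Q_i[F]/Q[F]|\to0$ in probability;
- **(c)** for each fixed $\theta_0<1$, w.h.p. $Q[g]$ is holomorphic and zero-free on $|t-\xi|\le\theta_0\eta$.

In (b) and (c), $Q$ may depend on $n$, but not on $\xi$ or $\theta$. For polynomials of degree zero, (a) and (b) are trivial. Steps 1–3 show that (a) and (b) on $\mathcal V_\delta$ imply (c) on $\mathcal V_\delta$. Steps 4 and 5 derive (a) and (b) on $\mathcal V_\delta$ from all three statements on $\mathcal V_{\delta-1}$.

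**Step 1: Removing a principal part.** Put $\zeta=(t-\xi)/\eta$ and $v(\zeta)=u_\xi(t)/\rho_\xi$. This rational function has degree at most $M$, vanishes at infinity, and has maximum modulus $1$ on $|\zeta|=1$. Its poles tend to $0$. Therefore any sequence of such functions with $n\to\infty$ has a subsequence converging, locally uniformly off $0$, to a nonzero polynomial in $1/\zeta$ without constant term. In particular, $|u_\xi^{(i)}|\le C\rho_\xi\eta^{-i}$ on $\Sigma$.

Taylor's formula gives
$$Q[g]=\sum_\beta\frac{(-1)^{|\beta|}}{\beta!}\,(\partial^\beta Q)[F]\prod_i\big(u_\xi^{(i)}\big)^{\beta_i}.\tag{3}$$
If (b) holds on $\mathcal V_\delta$, we apply it to $Q$ and its nonzero partial derivatives and obtain
$$\max_\Sigma\big|Q[g]/Q[F]-1\big|\to0\quad\text{in probability}.\tag{4}$$

**Step 2: Counting zeros and poles.** For $a\in U$, (A2) gives
$$\sigma\,\mathsf n(e^{L+1},a)\le T(e^{L+\sigma+1},a)+O(1)=o(\sigma|X_n|).$$
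Applying this to a basis of $U$, we see that w.h.p. no coefficient has a pole in $D_\xi$.

Now assume (a) on $\mathcal V_\delta$, and normalize $Q$ to lie on the unit sphere of a fixed norm. Let $\mathcal J(R)$ be the mean of $\log|Q_f|$ on $|s|=R$. Then $\mathcal J(1)\ge-C$ uniformly in $Q$. Indeed, after multiplication by a fixed polynomial, all the $Q_f$ are holomorphic and uniformly bounded on $|s|\le1$. By (a) and compactness, their maximum moduli on $|s|\le1/2$ are bounded away from zero. The Poisson–Jensen inequality at a maximum point gives the bound.

Let $\operatorname{ord}_z$ be positive at zeros and negative at poles. Jensen's formula yields
$$\sum_z\operatorname{ord}_z(Q_f)\,(\log R-\log^+|z|)^+=\mathcal J(R)-\mathcal J(1)\le m(R,Q_f)+C.\tag{5}$$
Our assumptions give $m(R,Q_f)=o(T(R,f))$ and $T(R,Q_f)=O(T(R,f))$, uniformly in $Q$. Take $R=e^{L+\sigma+1}$ and move the poles to the right-hand side. By (A2),
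$$Q_f\text{ has }O(|X_n|)\text{ zeros in }|s|\le e^{L+1},\text{ uniformly in }Q\in\mathcal V_\delta\setminus\{0\}.\tag{6}$$

**Step 3: Proof of (c).** By (4) and Step 2, every $\xi$ outside a negligible set $X'_n$ has two properties. No coefficient has a pole in $D_\xi$, and $|Q[g]/Q[F]-1|<1$ on some circle about $\xi$ with radius in $(\max(\theta_0,\tfrac12)\eta,\eta)$ that avoids the zeros and poles of $Q[F]$. Let $e_\xi\ge0$ be the number of zeros of $Q[g]$ inside that circle. By the argument principle, $e_\xi$ is also the number of zeros minus the number of poles of $Q[F]$ there.

Use (5) with $R=e^L$. Each such circle encloses a bounded number of poles, so its interior contributes at least $e_\xi(L-\xi-\eta)^+-C\eta$. All other negative contributions come from poles of the coefficients, or from poles of $F$ in the discs indexed by $X_n'$. Their total is $o(\sigma|X_n|)$, by the definition of $\mathcal S(f)$ and (A2). Hence
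$$\sum_{\xi\notin X_n':\,e_\xi\ge1}(L-\xi)=o(\sigma|X_n|).$$
By (A2), these $\xi$ form a negligible set. This proves (c).

**Step 4: A lower bound near a pole, and proof of (a).** Assume (a)–(c) on $\mathcal V_{\delta-1}$, and let $Q\in\mathcal V_\delta$ have positive degree. For the indices $i$ with $Q_i\ne0$, put
$$h_i(\zeta)=\rho_\xi\eta^{-i}Q_i[g](\xi+\eta\zeta).$$
Apply (c) to these $Q_i$ and to the nonzero differences $\eta^{-i}Q_i-\eta^{-j}Q_j$. W.h.p., on $|\zeta|\le7/8$, the $h_i$ are holomorphic and zero-free, and each ratio $h_i/h_j$ either equals $1$ identically or omits $0$ and $1$. Choose $j$ with $|h_j(0)|$ maximal. Schottky's theorem gives $|h_i/h_j|\le C$ on $|\zeta|\le4/5$.

We claim that there is $c_1>0$ with the following property. For large $n$, all such $\xi$, all $\theta\in[1/2,3/4]$, and all $h$ holomorphic on $|\zeta|\le\theta$,
$$\max_{|\zeta|=\theta}\Big|h+\sum_i\frac{h_i}{h_j}\,v^{(i)}\Big|\ge c_1.\tag{7}$$
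Otherwise, take a sequence along which the maximum tends to zero. Pass to a subsequence on which $j$ and the set of indices are fixed, $v\to v_\infty$ as in Step 1, and $h_i/h_j\to k_i$. By Hurwitz's theorem, each $k_i$ is zero-free or identically zero, and $k_j=1$. The largest $i$ with $k_i\not\equiv0$ contributes a pole of higher order than all other terms, so $\sum_ik_iv_\infty^{(i)}$ has a pole at $0$. Thus $\oint\zeta^l\sum_ik_iv_\infty^{(i)}\,d\zeta\ne0$ for some $l\ge0$. Since $\oint\zeta^lh\,d\zeta=0$, this is a contradiction.

By (b) on $\mathcal V_{\delta-1}$, the terms of (3) with $|\beta|\ge2$ are negligible on $\Sigma$ relative to $\max_i\rho_\xi\eta^{-i}|Q_i[F]|$. By (4) for the $Q_i$, we may replace $Q_i[F]$ by $Q_i[g]$. Conditionally on $\theta\le3/4$, it follows that
$$\frac{Q[F]}{h_j}-\frac{Q[g]}{h_j}-\sum_i\frac{h_i}{h_j}\,v^{(i)}\to0$$
uniformly on $\Sigma$, in probability. The function $Q[g]/h_j$ is w.h.p. holomorphic on and inside $\Sigma$. So by (7), conditionally on $\theta\le3/4$, w.h.p. there is a point of $\Sigma$ at which
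$$|Q[F]|\ge c_2\max_i\rho_\xi\eta^{-i}|Q_i[F]|>0,\tag{8}$$
where $c_2>0$ is constant. Taking $Q$ independent of $n$ proves (a). In particular, (6) now holds on $\mathcal V_\delta$.

**Step 5: Proof of (b).** Fix $i$ with $Q_i\ne0$, and put $G=\eta^iQ[F]/Q_i[F]$. Let $\psi$ be $\log|G|$ truncated to the interval $[\Theta,\Theta+\Lambda+\Delta]$. It is locally Lipschitz.

Apply (6) to $\eta^iQ-\omega Q_i$, which is nonzero because $\deg Q_i<\deg Q$. It shows that $G$ takes almost every value $\omega$ at most $C|X_n|$ times in $\Omega=\{\operatorname{Re}t<L+1,\ |\operatorname{Im}t|<\pi\}$. The change of variables $\omega=G(t)$ gives
$$\iint_\Omega|\nabla\psi|^2\le C|X_n|\iint_{\Theta<\log|\omega|<\Theta+\Lambda+\Delta}\frac{dA(\omega)}{|\omega|^2}\le C|X_n|(\Lambda+\Delta).$$
Let $\mathcal E_\xi$ be the integral of $|\nabla\psi|^2$ over the box $|\operatorname{Re}t-\xi|\le(\kappa+1)\eta$, $|\operatorname{Im}t|\le\eta$. The boxes lie in $\Omega$, and each point belongs to $O(\kappa)$ of them. Hence $\mathbb E\,\mathcal E_\xi\le C\kappa(\Lambda+\Delta)$.

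Draw $\theta'$ uniformly in $(1/2,3/4)$, and let $\Sigma'$ be the circle $|t-\xi'|=\theta'\eta$. Draw also a horizontal segment across the box, at a height uniform in $(0,\eta/2)$. The union of this segment, $\Sigma$ and $\Sigma'$ is connected. Given $\xi$, the expected integral of $|\nabla\psi|$ along it is at most
$$\frac C\eta\iint_{\text{box}}|\nabla\psi|\le C\sqrt{\kappa\,\mathcal E_\xi}.$$
The expected oscillation of $\psi$ on this union is therefore $O(\kappa\sqrt{\Lambda+\Delta})=o(\Delta)$.

Let $p_n\to0$ be the failure probability in (8). By Markov's inequality, the centres for which the conditional failure probability exceeds $\sqrt{p_n}$ form a negligible set. Its preimage under $\xi\mapsto\xi'$ is also negligible. So w.h.p. (8) holds, with $\xi'$ in place of $\xi$, at some point of $\Sigma'$. At that point $\psi\ge\log\rho_\xi+\Delta-C$.

Assumption (A3) implies $\Delta\to\infty$. Consequently, w.h.p. $\psi\ge\log\rho_\xi+\Delta/2>\Theta$ on all of $\Sigma$. Thus $|G|\ge\rho_\xi e^{\Delta/2}$ on $\Sigma$. This proves (b) and completes the induction. ∎

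### 2.2 Reducing the number of mappings

Consider (1) with $\alpha_i(s)=a_is$ and $a_i\in(0,1)$. Draw an edge $i\to j$ when $h_{i,j}\not\equiv0$. Assume that this graph is strongly connected and has at least one edge.

Identify the additive group generated by the numbers $-\log a_i$ with a lattice $\mathbb Z^{N'}$. This gives vectors $x_i\in\mathbb Z^{N'}$ and a linear form $\tau$ on $\mathbb R^{N'}$, injective on $\mathbb Z^{N'}$, such that $\tau(x_i)=-\log a_i$. The *weight* of a walk $(i_1,\dots,i_{k+1})$ of length $k\ge0$ is $x_{i_1}+\dots+x_{i_k}$.

Let $\Gamma$ be the lattice generated by the weights of the simple cycles, let $\Gamma_{\mathbb R}$ be its real span, and put $d=\operatorname{rank}\Gamma$. Two walks with the same endpoints have weights congruent modulo $\Gamma$, as one sees by appending a common return walk.

**Proposition 3.** *In this setting, suppose that the coefficients of (1) are rational and the solution is meromorphic. Then there are $q_1,\dots,q_d\in(0,1)$ such that each $z_j$ is a component of a meromorphic solution of an equation (2) with the mappings $s\mapsto q_ls$. In particular, $z_j\in\mathcal F_d$.*

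**Proof.** We use the standard reweighting by shortest paths (see [11]). Let $b_j$ minimize $\tau$ among the weights of walks from $1$ to $j$. For an edge $i\to j$, the vector $g_{ij}=b_i+x_i-b_j$ lies in $\Gamma$, and $\tau(g_{ij})\ge0$. The functions $y_j(s)=z_j(e^{\tau(b_j)}s)$ satisfy
$$y_j(s)=\sum_ih_{i,j}(e^{\tau(b_j)}s)\,y_i(e^{-\tau(g_{ij})}s)+v_j(e^{\tau(b_j)}s).$$
Along a cycle, the $g_{ij}$ add up to its weight, which is nonzero. Hence at most $N$ substitutions eliminate all terms with $g_{ij}=0$.

The nonzero $g_{ij}$ lie in the interior of a cone spanned by $d$ independent vectors of $\Gamma_{\mathbb R}\cap\{\tau>0\}$. Perturb these vectors into $\mathbb Q\Gamma$, and divide them by a suitable integer. We obtain vectors $g_1,\dots,g_d$ of which every $g_{ij}$ is a nonnegative integer combination. Put $q_l=e^{-\tau(g_l)}$.

Take as unknowns the functions $y_j(q_1^{k_1}\cdots q_d^{k_d}s)$, with $0\le k_l\le C$ and $C$ large. Each of them with some $k_l>0$ is another unknown evaluated at $q_ls$. Together with the equations for the $y_j(s)$, this gives a system (2). Rescaling $s$ recovers $z_j$. ∎

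## 3 Application to the Markov dependent queue

Let $\{Y_n\}$ be an irreducible Markov chain on $\{1,\dots,N\}$ with transition matrix $(p_{i,j})$. Following [7, Section 3.1], let
$$W_{n+1}=[a_{Y_n}W_n+S_n-A_{n+1}]^+,\qquad a_i\in(0,1).$$
Given the chain, the service and interarrival times are independent, and $A_{n+1}$ is exponential with rate $\lambda_{Y_{n+1}}>0$. We take the $S_n$ to be Erlang with $K$ phases and the same rate in every state. By a change of time unit, this rate is $1$.

Each step of the recursion is a contraction, so backward iteration gives the stationary version. Its workload is at most $\sum_{l\ge0}(\max_ia_i)^lS_{-l}$ in distribution. Thus $z_j(s)=\mathbb E(e^{-sW}1_{\{Y=j\}})$ is analytic for $\operatorname{Re}s>-1$. By [7, Section 3.1], there are constants $v_j$ such that
$$z_j(s)=\frac{\lambda_j}{(\lambda_j-s)(1+s)^K}\sum_ip_{i,j}z_i(a_is)-\frac{s\,v_j}{\lambda_j-s}.\tag{9}$$
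This equation continues $z_j$ meromorphically to $\mathbb C$. Fix a nonempty set $J$ of states and put $f=\sum_{j\in J}z_j$. When $J$ contains all states, $f$ is the transform of $W$.

**Theorem 4.** *In the model above, assume that $a_1,\dots,a_N$ are multiplicatively independent, or that $K$ is even. Then $f\in\mathcal F_d$, $T(r,f)\asymp\log^{d+1}r$, and $f$ is differentially transcendental over $\mathcal F_{d-1}$. If $d\ge2$, it is differentially transcendental over $\mathcal S(f)$.*

**Remark.** A chain that moves deterministically around a cycle has $d=1$. For multiplicatively independent $a_i$, a birth–death chain without self-transitions has $d=N-1$, and a chain with all $p_{i,i}>0$ has $d=N$.

We need two lemmas. For a walk $(i_1,\dots,i_{k+1})$, put $t_l=\tau(x_{i_1}+\dots+x_{i_l})$, and call $t_1+\dots+t_k$ its *cost*. Let $\mathcal X$ be the set of weights of walks ending in $J$. For $x\in\mathcal X$, let $c(x)$ be the least cost of such a walk of weight $x$.

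**Lemma 5.** *Under the assumptions of Theorem 4, the poles of $f$ are the points $-e^{\tau(x)}$, $x\in\mathcal X$. The principal part of $F(t)=f(-e^t)$ at $\tau(x)$ has the form $\sum_{l=1}^K\beta_{x,l}(t-\tau(x))^{-l}$, where*
$$\log|\beta_{x,K}|=-(K+1)c(x)+O(1+\tau(x)),\qquad|\beta_{x,l}|\le e^{C(1+\tau(x))}|\beta_{x,K}|.$$

**Proof.** By (9), every pole arises from $s=-1$ by positive dilations. Put
$$F_j(t)=z_j(-e^t),\qquad h_j(t)=\frac{\lambda_j}{(\lambda_j+e^t)(1-e^t)^{K}}.$$
Since $z_i(-a_i)>0$, each $F_j$ has a pole of order $K$ at $0$, and its leading coefficient has sign $(-1)^K$.

Iterating (9), the principal part of $F$ at a real point $t_*$ is the sum of the principal parts of
$$F_{i_1}(t-t_*)\prod_{l=1}^kp_{i_l,i_{l+1}}h_{i_{l+1}}(t-t_*+t_l),$$
taken over the walks ending in $J$ whose weight $x$ satisfies $\tau(x)=t_*$. These walks have length $k=O(t_*)$, and there are $e^{O(1+t_*)}$ of them.

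On a disc of fixed small radius about $t_*$, the $l$th factor has modulus comparable to $e^{-(K+1)t_l}$. By Cauchy's estimates, every coefficient of the principal part is at most $\exp(-(K+1)c(x)+O(1+t_*))$.

The leading coefficient contributed by a walk has sign $(-1)^{K(k+1)}$. If the $a_i$ are multiplicatively independent, then $x$ determines $k$. So under either assumption all these signs agree, and a walk of least cost gives the matching lower bound. ∎

Let $\mathcal C\subset\Gamma_{\mathbb R}$ be the cone spanned by the weights of the simple cycles. Write $\bar x$ for the orthogonal projection of $x$ onto $\Gamma_{\mathbb R}$.

**Lemma 6.** *There are constants $c_0>0$ and $C_0\ge1$, a finite union $\Gamma^*\supset\mathcal X$ of cosets of $\Gamma$, and a function $\Phi$ on $\mathcal C$ with the following properties.*

1. *$\Phi(z)-c_0|z|^2$ is convex, and $|\Phi(z)-\Phi(z')|\le C(|z|+|z'|)|z-z'|$.*
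2. *$\mathcal X$ lies within a bounded distance of $\mathcal C$.*
3. *Call $x\in\Gamma^*$ interior if the ball of radius $C_0$ about $\bar x$ in $\Gamma_{\mathbb R}$ lies in $\mathcal C$. Every interior $x$ belongs to $\mathcal X$ and satisfies $c(x)=\Phi(\bar x)+O(|x|)$.*

The proof is given in Appendix A.

**Proof of Theorem 4.** The main task is to find a long lattice vector $y$ for which $\tau(y)$ is very small. Translation by $y$ then hardly moves a pole, while convexity forces it to change the cost substantially.

**Step 1: Growth, and the case $d=1$.** Put $\mathcal X(L)=\{x\in\mathcal X:\tau(x)\le L\}$. The set $\mathcal C\cap\{\tau\le1\}$ is a $d$-dimensional polytope. So Lemma 6 gives, for some $c_3>0$,
$$|\mathcal X(L)|=c_3L^d+O(L^{d-1}).\tag{10}$$
By Lemmas 1 and 5, $T(r,f)\asymp\log^{d+1}r$ and $\mathcal F_{d-1}\subset\mathcal S(f)$. Proposition 3 gives $f\in\mathcal F_d$.

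If $d=1$, Proposition 3 places $f$ in a finite-dimensional $\mathbb C(s)$-space that is stable under $s\mapsto s/q_1$. Hence $f$ satisfies a linear $q$-difference equation with $q=1/q_1$. It has infinitely many poles, so the theorem of [1] quoted in Section 1.1 applies and finishes this case.

From now on $d\ge2$. Then $m(r,f)=o(T(r,f))$ by Lemma 1, and it remains to verify (A1)–(A3).

**Step 2: Choice of scales.** Let
$$\varepsilon(R)=\min\{|\tau(y)|:y\in\Gamma,\ 0<|y|\le R\},\qquad\omega=d(d+1)+1.$$
Since $\tau(\Gamma)$ is dense in $\mathbb R$, we have $\varepsilon(R)\to0$, and the norms of the minimizers tend to infinity. We claim that for each $n\ge2$ there are arbitrarily large $R$ with
$$\varepsilon(nR)\ge n^{-\omega}\varepsilon(R).\tag{11}$$

Otherwise, for $R$ a large power of $n$, we have $\varepsilon(R^{l+1})<R^{-\omega}\varepsilon(R^l)$ for all $l\ge1$. By Cramer's rule, minimizers for $R,R^2,\dots,R^{d+1}$ satisfy a nontrivial integer relation with coefficients $O(R^{d(d+1)})$. Apply $\tau$ to this relation. If $l$ is the first index with a nonzero coefficient, we get $\varepsilon(R^l)\le CR^{-1}\varepsilon(R^l)$, which is impossible.

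Choose $R_n$ satisfying (11), so large that $\varepsilon(R_n)\le n^{-\omega-1}$ and a minimizer $y=y_n$ for $\varepsilon(R_n)$ has $|y|\ge n^{\omega+2}$. Fix $C_1$ such that $|x|\le C_1L/4$ on $\mathcal X(L+1)$ for all $L\ge1$. Put
$$L=\sigma=nR_n/C_1,\qquad\varepsilon_n=\varepsilon(nR_n),\qquad\Delta=n^{\omega+1}L.$$
Then $|y|=O(L/n)$ and $\Delta/|y|\le L/n$.

**Step 3: The discs.** Let $B_n$ be the set of nonzero differences $b$ of points of $\mathcal X(L+1)$ such that $|\tau(b)|<\varepsilon_n/2$. By the definition of $\varepsilon_n$, it has at most one element in each coset of $\Gamma$. Only finitely many cosets occur, so $|B_n|$ is bounded. Also $|b|\to\infty$ uniformly on $B_n$, because $\tau(b)\to0$.

Pass to a subsequence along which $|B_n|$ is constant and the ratios $|\tau(b)|/\varepsilon_n$, listed in increasing order, converge. Take $\eta=c_4\varepsilon_n$ with a sufficiently small constant $c_4>0$. The distance between two poles of $F$ in $[0,L+1]$ is then either $o(\eta)$ or at least $10\eta$.

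The poles therefore form clusters of bounded size. Represent each cluster by its smallest pole, and let $X_n$ consist of the representatives in $[0,L]$. This gives (A1), with $|X_n|\asymp L^d$. By (10), for fixed $\epsilon>0$ only $O(\epsilon L^d+L^{d-1})$ representatives exceed $(1-\epsilon)L$. Together with Step 1, this gives (A2).

**Step 4: Exceptional points.** Call $x\in\mathcal X(L+1)$ exceptional in each of the following cases.

- **(i)** One of $x,x+y,x-y$ is not interior, or $\tau(x)>L-1$.
- **(ii)** Case (i) does not apply, and $c(x\pm y)>c(x)-\Delta$ for both signs.
- **(iii)** For some $b\in B_n$, we have $x+b\in\mathcal X$ and $|c(x+b)-c(x)|\le L|b|^{1/2}$.

We show that there are $o(L^d)$ exceptional points. Case (i) accounts for $O(L^{d-1}|y|)=o(L^d)$ of them.

For nonzero $v\in\Gamma_{\mathbb R}$, put $\Phi_v(z)=\Phi(z+v)-\Phi(z)$. Wherever the terms are defined, Lemma 6 gives
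$$\Phi_v(z+uv/|v|)-\Phi_v(z)\ge2c_0|v|u,\qquad u\ge0.\tag{12}$$
In case (ii), all $z$ in the unit ball about $\bar x$ satisfy $\Phi_y(z)\ge-2\Delta$ and $\Phi_y(z-y)\le2\Delta$. By (12), on each line parallel to $y$ the points satisfying both inequalities lie in an interval of length $|y|+O(\Delta/|y|)$. The unit balls have bounded overlap and lie in a region of diameter $O(L)$. Comparing volumes, the number of these $x$ is $O(L^{d-1}(|y|+\Delta/|y|))=o(L^d)$.

In case (iii), fix $b$ and discard the $O(L^{d-1})$ points for which $x$ or $x+b$ is not interior. For the others, $|\Phi_{\bar b}|\le2L|b|^{1/2}$ on the unit ball about $\bar x$. Since $|\bar b|=|b|+O(1)$, (12) and the same volume argument bound their number by $O(L^d|b|^{-1/2})=o(L^d)$.

**Step 5: Verification of (A3).** By Lemma 5 and Cauchy's formula, a pole $\tau(x)\in D_\xi$ has a principal part whose maximum modulus on $\partial D_\xi$ is
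$$\eta^{-K}\exp\big(-(K+1)c(x)+O(L)\big).$$
If a cluster has no point of type (iii), one of its principal parts dominates all the others. For such a cluster,
$$\log\rho_\xi=-K\log\eta-(K+1)\min_{x:\,\tau(x)\in D_\xi}c(x)+O(L).\tag{13}$$
Costs are $O(L^2)$, so these values lie in an interval of length $\Lambda=O(L^2)$.

Take a cluster $\xi$ without exceptional points, and let $x$ attain the minimum in (13). Choose a sign such that $c(x\pm y)\le c(x)-\Delta$, and let $\xi'$ represent the cluster of $x\pm y$. This map has fibres of bounded size, so preimages of negligible sets are negligible. We may therefore discard those $\xi$ for which the cluster $\xi'$ contains an exceptional point. For the remaining ones, (13) gives
$$\log\rho_{\xi'}-\log\rho_\xi\ge2\Delta-O(L)\ge\Delta.$$

By (11), $|\xi'-\xi|\le\varepsilon(R_n)+2\eta\le\kappa\eta$ with $\kappa=n^\omega/c_4+2$. Finally, $\kappa\eta\to0$ and
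$$\kappa^2(\Lambda+\Delta)=O(n^{2\omega}L^2)=o(\Delta^2).$$
So (A3) holds, and Theorem 2 applies. ∎

## 4 A multidimensional example: a reflected VAR(1) process

Consider the process of [7, Section 4.2],
$$\tilde Z_{n+1}=[A\tilde Z_n+\tilde S_n-\tilde A_{n+1}]^+,$$
in dimension two. Let all components of the $\tilde S_n$ and $\tilde A_n$ be independent exponential variables of rate $1$. Let $f$ be the transform of the stationary total workload $W=Z_1+Z_2$.

If $A$ is diagonal with entries in $(0,1)$, the two coordinates are independent and $f\in\mathcal F_1$. One non-diagonal matrix already leads outside every $\mathcal F_k$.

**Theorem 7.** *Let $A=\frac14\begin{pmatrix}1&1\\1&1\end{pmatrix}$ and $\varphi=(1+\sqrt5)/2$. The poles of $f$ are the points $-p$, where $p$ is a positive integer with no two consecutive ones in its binary expansion. We have $T(r,f)\asymp r^{\log_2\varphi}$. The function $f$ is differentially transcendental over $\mathcal S(f)$, and hence over $\bigcup_k\mathcal F_k$.*

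**Proof.**

**Step 1: The functional equation.** The recursion for the total workload is $\frac12$-Lipschitz, and $W_{n+1}\le W_n/2+S_{1,n}+S_{2,n}$. So the stationary version exists, and $f$ is analytic for $\operatorname{Re}s>-1$.

Given $W_n=4w$, the next two coordinates are independent, each with transform
$$\frac{e^{-sw}}{1-s^2}-\frac{s\,e^{-w}}{2(1-s)}.$$
Squaring and taking expectations gives
$$f(s)=\frac{f(s/2)}{(1-s^2)^2}-\frac{s\,f((s+1)/4)}{(1-s)^2(1+s)}+\frac{s^2f(1/2)}{4(1-s)^2}.\tag{14}$$
This is an equation (2) with two noncommuting mappings. It continues $f$ meromorphically to $\mathbb C$, and Lemma 1 gives $m(r,f)=O(\log^2r)$.

**Step 2: The poles.** Put $g(u)=f(-u)$. Up to a term holomorphic for $\operatorname{Re}u>0$, (14) reads
$$g(u)=k_1(u)\,g\Big(\frac u2\Big)+k_2(u)\,g\Big(\frac{u-1}4\Big),$$
where
$$k_1(u)=\frac1{(u^2-1)^2},\qquad k_2(u)=\frac{-u}{(u+1)^2(u-1)}.$$
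There is a double pole at $1$, since $g(1/2)>0$. Every other pole arises from it by the maps $p\mapsto2p$ and $p\mapsto4p+1$. These append the binary blocks $0$ and $01$. Their images have different parities, so no cancellation occurs.

This identifies the poles, all of which are double. There are $\asymp\varphi^n$ of them below $2^n$. The estimate for $T(r,f)$ follows, and Lemma 1 gives $\mathcal F_k\subset\mathcal S(f)$ for every $k$.

Write the principal part of $g$ at $p$ as $b_p(u-p)^{-2}+b_p'(u-p)^{-1}$. Then
$$b_{2p}=4k_1(2p)\,b_p,\qquad b_{4p+1}=16k_2(4p+1)\,b_p.\tag{15}$$
At each step, $b'_p/b_p$ is multiplied by $1/2$ or $1/4$, and a bounded value of $k_i'/k_i$ is added. Hence $b_p'/b_p=O(1)$.

A block ending at digit number $i$ contributes a factor of modulus $\asymp2^{-4i}$ if it is $0$, and $\asymp2^{-2i}$ if it is $01$. So if $p$ has binary digits $e_1\dots e_l$, then
$$\log_2|b_p|=-2l^2+6\sum_{i=1}^li\,e_i+O(l).\tag{16}$$

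**Step 3: Verification of (A1) and (A2).** Take $L=n\log2$, $\sigma=1$ and $\eta=2^{-n-1}$. Let $X_n$ consist of the numbers $\xi=\log p$, where $p<2^n$ is a pole of $g$. The poles are integers, so (A1) holds.

We have $L-\xi\ge\log(3/2)$ on $X_n$. The proportion of $\xi$ with $L-\xi>u$ decreases exponentially in $u$, uniformly in $n$. With Step 2, this gives (A2).

Substituting $u=e^t$ and using $b_p'/b_p=O(1)$ and $p\eta\le1/2$, we also obtain
$$\rho_\xi\asymp|b_p|\,(p\eta)^{-2}.\tag{17}$$

**Step 4: Verification of (A3).** Pad the digits of $p$ with leading zeros to length $n$. Consider the stationary Markov chain on $\{0,1\}$ with transition probabilities $\varphi^{-1}$ for $0\to0$, $\varphi^{-2}$ for $0\to1$, and $1$ for $1\to0$ (the Parry chain [13]). It gives probability $\asymp\varphi^{-n}$ to every word of length $n$ without consecutive ones. So events of vanishing probability for this chain define negligible sets.

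By the ergodic theorem, summation by parts, (16) and (17), the quantity $n^{-2}\log\rho_\xi$ converges in probability to a constant. We may thus take $\Lambda=o(n^2)$ and $\Delta=n$. Let $j=j_n\to\infty$ so slowly that $\kappa=2^{2j+2}$ satisfies $\kappa^2(\Lambda+n)=o(n^2)$. Then $j=O(\log n)$ and $\kappa\eta\to0$.

Outside a negligible set, $p$ has at least $n-j$ digits and contains $000$ among its last $j$ digits. Replace the last occurrence of $000$ by $010$ to obtain a pole $p'$, and put $\xi'=\log p'$. Then $|\xi'-\xi|\le2^j/p\le\kappa\eta$.

In (15), two blocks $0$ have been replaced by one block $01$, at position $n-O(j)$. The earlier factors are unchanged, and each of the at most $j$ later factors changes by a bounded ratio. Therefore $\log_2(\rho_{\xi'}/\rho_\xi)=6n+O(j)$, so $\log\rho_{\xi'}\ge\log\rho_\xi+\Delta$.

Finally, for fixed $j_0$, the map is at most $j_0$-to-one on the words containing $000$ among their last $j_0$ digits. The proportion of the other words tends to zero as $j_0\to\infty$, uniformly in $n\ge j_0$. So preimages of negligible sets are negligible, and Theorem 2 applies. ∎

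## 5 Conclusion and suggestions for future research

For the queues of Theorem 4, the $N$ mappings of [7] can be reduced to $d$ and no further within the class (2), even if one may also solve algebraic differential equations. Theorem 7 shows that adding commuting affine contractions cannot in general compensate for noncommuting mappings or a non-diagonal autoregressive matrix.

These results concern expressions built from solutions of (2) and, when Theorem 2 applies, from any meromorphic functions of smaller growth than the transform. They do not exclude other representations, such as series indexed by words, and they do not bound the cost of numerical evaluation.

The assumptions on the service times and the parameters in Theorem 4 are used to prevent cancellation in Lemma 5. It would be interesting to determine, for state-dependent phase-type service times, when cancellation lowers the number of mappings below $d$. Another question is which non-diagonal matrices behave as in Theorem 7.

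## Appendix A: Proof of Lemma 6

**Step 1: The function $\Phi$.** For a simple cycle $\gamma$, write $|\gamma|$ for its length, $x_\gamma$ for its weight, and $\ell_\gamma=\tau(x_\gamma)/|\gamma|>0$. For a real vector $\mu=(\mu_\gamma)$, put $B\mu=\sum_\gamma\mu_\gamma x_\gamma$ and
$$q(\mu)=\frac12\sum_{\gamma,\gamma'}\mu_\gamma\mu_{\gamma'}|\gamma||\gamma'|\min(\ell_\gamma,\ell_{\gamma'})=\frac12\int_0^\infty\Big(\sum_{\gamma:\,\ell_\gamma>u}|\gamma|\mu_\gamma\Big)^2du.$$
Define $\Phi(z)=\min\{q(\mu):\mu\ge0,\ B\mu=z\}$ for $z\in\mathcal C$. The minimum exists because $|\mu|\le C|B\mu|$ for $\mu\ge0$.

If $q(\mu)=0$, then $\sum|\gamma|\mu_\gamma=0$ over each class of cycles with the same $\ell_\gamma$. Since $\tau$ is injective on the lattice, $x_\gamma/|\gamma|$ is constant on each class. Hence $B\mu=0$. It follows that $q(\mu)-c_0|B\mu|^2$ is positive semidefinite for some $c_0>0$. Minimizing this convex function over $\{\mu\ge0:B\mu=z\}$ shows that $\Phi(z)-c_0|z|^2$ is convex.

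Hoffman's bound [10] states that for $\mu\ge0$ and $z'\in\mathcal C$, there is $\mu'\ge0$ with $B\mu'=z'$ and $|\mu'-\mu|\le C|B\mu-z'|$, where $C$ depends only on $B$. This gives the Lipschitz estimate in part 1.

**Step 2: A lower bound for the cost.** Erase the loops of a walk of length $k$ in chronological order. We obtain $\mu_\gamma$ copies of each simple cycle $\gamma$, and a path of length less than $N$. Thus the weight is $x=B\mu+O(1)$, which proves part 2.

At every time, fewer than $N$ steps have not yet been erased. So listing the steps cycle by cycle, in order of erasure, changes each partial sum $t_l$ by $O(1)$ and the cost by $O(k)$. In this list, a cycle $\gamma$ that precedes a cycle $\gamma'$ contributes $|\gamma||\gamma'|\ell_\gamma$ to the cost. The cost is therefore at least $q(\mu)-O(k)$. For interior $x$, part 1 now gives $c(x)\ge\Phi(\bar x)-O(|x|)$.

**Step 3: A walk that attains the bound.** Order the simple cycles by increasing $\ell_\gamma$. For each state $i$ and each $j\in J$, fix a walk from $i$ to $j$ that visits a vertex of every cycle in this order. Let $b_{ij}$ be its weight, and put $\Gamma^*=\bigcup_{i,j}(b_{ij}+\Gamma)$. Then $\mathcal X\subset\Gamma^*$.

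Only finitely many points of $\Gamma$ have the form $B\mu$ with all $\mu_\gamma\in[0,1]$. Choose an integer $M_0$ such that each of them equals $B\mu'$ for an integer vector $\mu'$ with all $|\mu'_\gamma|\le M_0$.

Let $x\in b_{ij}+\Gamma$ be interior. If $C_0$ is large enough, then $z=x-b_{ij}-M_0B\mathbf 1$ lies in $\mathcal C\cap\Gamma$. Let $\mu^*$ attain $\Phi(z)$, and write $B(\mu^*-\lfloor\mu^*\rfloor)=B\mu'$ as above. The vector $\mu=\lfloor\mu^*\rfloor+\mu'+M_0\mathbf 1$ has nonnegative integer entries, and it satisfies $B\mu=x-b_{ij}$ and $\mu=\mu^*+O(1)$.

Insert $\mu_\gamma$ turns of each cycle $\gamma$ into the fixed walk, in the chosen order. The resulting walk ends in $J$ and has weight $x$. Its cost is $q(\mu)+O(|x|)=\Phi(\bar x)+O(|x|)$. This proves part 3. ∎

## References

[1] B. Adamczewski, T. Dreyfus and C. Hardouin. Hypertranscendence and linear difference equations. *J. Amer. Math. Soc.* 34, 2021. arXiv:1910.01874.

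[2] B. Adamczewski, T. Dreyfus, C. Hardouin and M. Wibmer. Algebraic independence and linear difference equations. *J. Eur. Math. Soc.* 26, 2024. arXiv:2010.09266.

[3] I. Adan, O. Boxma and J. Resing. Functional equations with multiple recursive terms. *Queueing Systems* 102, 2022.

[4] S. Bank and R. Kaufman. An extension of Hölder's theorem concerning the Gamma function. *Funkcial. Ekvac.* 19, 1976.

[5] W. Bergweiler, K. Ishizaki and N. Yanagihara. Meromorphic solutions of some functional equations. *Methods Appl. Anal.* 5, 1998.

[6] O. Boxma, M. Mandjes and J. Reed. On a class of reflected AR(1) processes. *J. Appl. Probab.* 53, 2016.

[7] I. Dimitriou and I. J. B. F. Adan. On vector-valued functional equations with multiple recursive terms. arXiv:2507.01871.

[8] W. K. Hayman. *Meromorphic Functions*. Clarendon Press, 1964.

[9] W. K. Hayman. *Multivalent Functions*, 2nd edition. Cambridge University Press, 1994.

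[10] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[11] D. B. Johnson. Efficient algorithms for shortest paths in sparse networks. *J. ACM* 24, 1977.

[12] E. R. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.

[13] W. Parry. Intrinsic Markov chains. *Trans. Amer. Math. Soc.* 112, 1964.

[14] Hypertranscendence of the Riemann zeta function over its field of small functions. Preprint, arXiv:2612.45728.
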